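# Improved estimation of positive powers of an exponential scale parameter under many order restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order restriction between the scales of two shifted exponential populations allows the best affine equivariant estimator (BAEE) of a positive power of either scale to be improved. We determine how much improvement survives when the target is compared with many populations and it is not known which restriction is tight. The loss is scale invariant, smooth, strictly convex and of polynomial growth, and it satisfies a moment condition. For every partial order we characterize the improvements that one estimator dominating the BAEE can guarantee on the individual restrictions. The characterization holds up to constants depending only on the loss and the power, and an explicit estimator attains it.

We also find exact asymptotic constants. Let the sample sizes be fixed, with $m$ comparison samples of size $p$. If the target is only known to be the smallest scale, the best relative improvement that can be guaranteed whenever a restriction is tight is asymptotic to $\pi^2H(p-1)^2/\log^2m$, where $H$ is explicit. For the largest scale it is $\pi^2H/(\log\log m)^2$. If at least $m^\beta$ restrictions are tight, the guarantee for the smallest scale tends to zero for $\beta<1/2$ and stays bounded away from zero for $\beta>1/2$.

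## 1. Introduction

In a life test, a standard product is often compared with many modified versions, each known to be at least as durable. Every comparison carries information about the standard, mainly when the two scales are close. The experimenter seldom knows which version is the close one.

For two shifted exponential populations, Mondal [14] improves the BAEE of powers of the ordered scales by the methods of Stein [15] and Brewster and Zidek [4]. That paper combines sources of improvement in two ways. It pools statistics that move the estimator in the same direction. It adds corrections that act in opposite directions, following the double shrinkage idea of Kubokawa [11] and Iliopoulos and Kourouklis [10].

Improved estimators for several ordered exponential populations were given by Vijayasree, Misra and Singh [16]. For normal means, Lee [12] showed that the restricted maximum likelihood estimator of a control mean is worse than the sample mean when there are many treatments. Combining shrinkage targets for a normal mean vector was studied by George [8] and recently by Bhagwat, Strawderman and George [2]. These works analyse particular procedures. To our knowledge, it has not been determined how much the best procedure can obtain from many order restrictions.

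For $j=0,1,\dots,m$, take independent samples of sizes $p_j\ge2$ from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$. Let $X_j$ be the sample minimum and $S_j$ the sum of the deviations from it. These statistics are sufficient and independent, and
$$V_j=S_j/\sigma_j\sim \mathrm{Gamma}(a_j,1),\qquad a_j=p_j-1 .$$
We write $a=a_0$. A partial order $\prec$ on $\{0,\dots,m\}$ is given. In the parameter space $\Theta$ the $\mu_j$ are unrestricted, and $\sigma_j\le\sigma_l$ whenever $j\prec l$.

We estimate $\sigma_0^k$, $k>0$, by nonnegative estimators $\delta$ under the loss $L(\delta/\sigma_0^k)$, with $L(0)=L(0+)$. We assume throughout:

- **(A1)** $L\in C^3(0,\infty)$, $L''>0$ and $L(1)=L'(1)=0$.
- **(A2)** $\sum_{i=0}^3t^i|L^{(i)}(t)|\le C(t^{-\nu_0}+t^{\nu_1})$ for some fixed $\nu_0,\nu_1\ge0$, and $a>k\nu_0$.

The BAEE is $\delta_0=dS_0^k$, where $d$ minimizes the strictly convex function $c\mapsto EL(cV_0^k)$. Put $T=dV_0^k$, so that $E[TL'(T)]=0$ and $\delta_0$ has constant risk $EL(T)$. Define the relative risk improvement and a constant $H$ by
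$$\mathrm{RRI}(\delta)=1-\frac{EL(\delta/\sigma_0^k)}{EL(T)},\qquad H=\frac{\{E[TL'(T)\log V_0]\}^2}{2\,E[T^2L''(T)]\,EL(T)} .$$

**Example 1.1.** Let $\psi$ be the digamma function.

1. For the quadratic loss $(t-1)^2$, $H=\frac{A}{1-A}\{\psi(a+2k)-\psi(a+k)\}^2$, where $A=\frac{\Gamma(a+k)^2}{\Gamma(a)\Gamma(a+2k)}$. For $k=1$ this is $a/(a+1)^2$.
2. For the entropy loss $t-\log t-1$, $H=\frac{\{\psi(a+k)-\psi(a)\}^2}{2\{\log\Gamma(a+k)-\log\Gamma(a)-k\psi(a)\}}$.
3. For the symmetric loss $t+t^{-1}-2$ with $a>k$, $H=\frac{A}{8(A-1)}\{\psi(a+k)-\psi(a-k)\}^2$, where $A=\sqrt{\Gamma(a+k)\Gamma(a-k)}/\Gamma(a)$.
4. The linex loss $e^{\alpha(t-1)}-\alpha(t-1)-1$ satisfies (A1) and (A2) for $\alpha<0$. The case $\alpha>0$ is not covered.

Let $J^+$ and $J^-$ be the sets of immediate successors and immediate predecessors of $0$, and assume that $J=J^+\cup J^-$ is nonempty. For $j\in J$ put $\eta_j=\min(\sigma_0/\sigma_j,\sigma_j/\sigma_0)$. Some restriction on $\sigma_0$ is tight exactly when some $\eta_j$ equals $1$.

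The *width* $w(I)$ of a nonempty set $I\subset J^+$ is the solution $w$ of
$$\sum_{j\in I}P(V_j/a_j\le e^{-w})=\tfrac14 .$$
For $I\subset J^-$, use the events $V_j/a_j\ge e^{w}$ instead. Put $w(\emptyset)=0$.

The article is organized as follows. Section 2 contains preliminary results, and Section 3 bounds the improvement of an arbitrary estimator. Section 4 characterizes the attainable guarantees: if the populations on one side are ranked in any order, the $j$th can be guaranteed an RRI of order $\{1+a\,w(\text{first }j)^2\}^{-1}$, simultaneously for all $j$. Up to a constant, every attainable list of guarantees is bounded by a list of this form. Section 5 gives the exact constant for a common guarantee. Section 6 establishes the transition at $\sqrt m$ tight restrictions.

## 2. Preliminary results

In Sections 2–5, $c$ and $C$ denote positive constants depending only on $L$ and $k$, and on any subscripts shown.

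Fix a sign $\varsigma=\pm1$ and consider the side $J^\varsigma$. Put
$$\theta_j=\varsigma\sqrt a\log\sigma_j,\qquad Y_0=\varsigma\frac{\sqrt a}{k}\log\delta_0=\theta_0+W,\qquad Y_j=\varsigma\sqrt a\log\frac{S_j}{a_j}=\theta_j+Z_j .$$
For $j\in J^\varsigma$ the restriction becomes $\lambda_j:=\theta_j-\theta_0=\sqrt a\,|\log\eta_j|\ge0$.

Write an estimator as $\delta=\delta_0e^{-\varsigma ku/\sqrt a}$, where the statistic $u\in[-\infty,\infty]$ is its *correction*. With $\rho(x)=aL(e^{\varsigma kx/\sqrt a})$, its *gain* is
$$G=E[\rho(W)-\rho(W-u)]=r_0\,\mathrm{RRI}(\delta),\qquad r_0=E\rho(W).$$
We have $E\rho'(W)=0$. Define
$$r_2=E\rho''(W),\qquad\kappa=E[W\rho'(W)],\qquad K=\frac{\kappa^2}{2r_2},\qquad Q(z)=E[\rho'(W);W>z].$$
Direct substitution gives $K/r_0=aH$. Since $\rho'(x)$ has the sign of $x$, we have $Q\ge0$ and $\int Q=\kappa$.

**Lemma 2.1.** *Let $f_j$ and $F_j$ be the density and distribution function of $Z_j$, and put $\omega_j=\sqrt{a/a_j}$. Then $f_j$ is log-concave with mode $0$, and $F_j(0)\ge1/e$. The score $(f_j'/f_j)(Z_j)$ has mean $0$, variance $\omega_j^{-2}$ and fourth moment at most $9\omega_j^{-4}$. For $s,t\ge0$ and $x\le0$,*
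$$P(\pm Z_j\ge t\omega_j)\le e^{-\min(t^2,\,t\sqrt{a_j})/3}\le2e^{-t/3},\tag{2.1}$$
$$F_j(x-s)\le e\,F_j(-s)F_j(x).\tag{2.2}$$

**Proof.** If $V\sim\mathrm{Gamma}(b,1)$, then $\zeta_b=\sqrt b\log(V/b)$ has density
$$\frac{b^{b-1/2}e^{-b}}{\Gamma(b)}\exp\{-b(e^{z/\sqrt b}-1-z/\sqrt b)\}.\tag{2.3}$$
This is log-concave with mode $0$. The score of $Z_j$ is $\pm(V_j-a_j)/\sqrt a$, which gives the moments. A log-concave law, such as that of $V_j$, has mass at least $1/e$ on each side of its mean (Grünbaum's inequality). Chernoff's bound and $e^x-1-x\ge\min(x^2,|x|)/3$ give (2.1). Finally, $F_j$ is log-concave, so $F_j(x-s)/F_j(x)\le F_j(-s)/F_j(0)$. ∎

In particular, $w(I)>0$ for nonempty $I\subset J^\varsigma$, and $\ell=\sqrt a\,w(I)$ solves $\sum_IF_j(-\ell)=1/4$.

**Lemma 2.2.** *There is $u_0\ge1$, depending only on $L$ and $k$, such that the following hold.*

1. *$r_0,r_2,\kappa\in[c,C]$, and $Q\ge c$ on $[-1,0]$.*
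2. *The function $M(x)=1+\max_{i\le3}\sup_{|u|\le u_0}|\rho^{(i)}(x-u)|$ satisfies $E[(1+W^4)M(W)]\le C$.*
3. *$E\rho(W-u)\ge r_0+c\min(u^2,1)$ for all $u$.*
4. *$E\min\{\rho(W-u),r_0+2c\}\ge r_0+c$ for $u_0\le|u|\le\infty$.*

**Proof.** First fix $a$. Part 1 follows from (A1), and part 2 follows from (A2) for any $u_0$. Strict convexity of $c\mapsto EL(cV_0^k)$ gives $\rho(\pm\infty)>r_0$, and hence part 4.

It remains to check uniformity as $a\to\infty$. The density of $\zeta_a$ converges to the standard normal density and is at most $C\exp\{-\min(z^2,\sqrt a|z|)/3\}$. The function $\rho$ converges locally in $C^3$ to $k^2L''(1)x^2/2$, and $|\rho^{(i)}(x)|\le Ce^{C|x|}$ for $i\le3$.

By dominated convergence, the unimodal function $u\mapsto E\rho(\varsigma\zeta_a-u)$ converges to $k^2L''(1)(1+u^2)/2$. Its minimizer therefore tends to $0$, so $W=\varsigma\zeta_a+o(1)$. Dominated convergence now gives parts 1 and 2 uniformly. Part 4 follows from the tightness of $W$, the convergence of $\rho$, and the monotonicity of $\rho$ on each half-line.

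Part 3 follows from Taylor's formula near $u=0$ and unimodality elsewhere. ∎

For a Lipschitz function $h$ with $|h|\le1$, Taylor's formula and Fubini's theorem give
$$E[\rho(W)-\rho(W-h(\theta+W))]=\int Q(z)h'(\theta+z)\,dz-\tfrac12E[\rho''(W)h(\theta+W)^2]+O\big(E[M(W)|h(\theta+W)|^3]\big).\tag{2.4}$$

The next lemma converts an upper bound $U$ for $\theta_0$ into an improvement. Its tangent-shaped correction is adapted from the work of Bickel [3] and Levit [13] on a bounded normal mean.

**Lemma 2.3.** *For each $\varepsilon\in(0,1)$ there are a bounded function $q>0$ and a constant $\ell_\varepsilon$ with the following property. For $\ell\ge\ell_\varepsilon$ and any number $U$, the correction $u=\frac{2\kappa}{r_2\ell}\,q\big(\frac{U-Y_0}{\ell}\big)$ satisfies, with $x=U-\theta_0$,*
$$G\ge\begin{cases}(1-\varepsilon)K\pi^2/\ell^2,&0\le x\le\ell,\\ c_\varepsilon/(\ell+x)^2,&x\ge0,\\-C_\varepsilon/\ell^2,&x<0.\end{cases}$$

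**Proof.** Choose $\xi\in(0,\pi/2)$ with $4\xi^2=(1-\varepsilon/2)\pi^2$. On $[0,1]$ put
$$q(t)=\xi\tan\{\xi(1-t)+(\pi/2-\xi)/2\}.$$
For $t>1$ put $q(t)=q(1)/\{1+\nu(t-1)\}$, where $\nu=-q'(1)/q(1)$. For $t<0$ put $q(t)=q(0)-q'(0)(1-e^t)$.

Then $-q'-q^2$ equals $\xi^2$ on $[0,1]$ and $\xi^2\{1+\nu(t-1)\}^{-2}$ on $[1,\infty)$. Also $q'$ is Lipschitz, and $q^2+|q'|+|q''|\le C_\varepsilon(1+t^+)^{-2}$ almost everywhere. Since $1+t^+\le(1+|s|)(1+(t-s)^+)$, formula (2.4) gives, with $t=x/\ell$,
$$G=4K\ell^{-2}\{-q'(t)-q(t)^2\}+O_\varepsilon\big(\ell^{-3}(1+t^+)^{-2}\big).$$
The three bounds follow for large $\ell$. ∎

By conditioning, the lemma also applies when $U$ is a function of $S_1,\dots,S_m$.

**Remark 2.1 (double shrinkage; see [10, 11]).** Suppose that $\delta^+\le\delta_0\le\delta^-$, and put $\delta=\delta^++\delta^--\delta_0$. The numbers $\delta$ and $\delta_0$ lie between $\delta^+$ and $\delta^-$ and have the same sum. By convexity,
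$$\mathrm{RRI}(\delta)\ge\mathrm{RRI}(\delta^+)+\mathrm{RRI}(\delta^-).$$
Thus nonnegative corrections may be constructed for $J^+$ and $J^-$ separately.

## 3. Limits on the improvement of an arbitrary estimator

We begin with an inequality of van Trees type (compare [9]) for our general loss. The prior is a one-sided version of the $\cos^2$ prior of [3, 13].

**Lemma 3.1.** *Let $\ell>0$ and $N\ge2$. Observe $Y_0=\theta+W$ and independent data with density $p_\theta$, where*
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le\iota\,|\theta-\theta'|/\ell\qquad(\theta,\theta'\in\mathbb R).$$
*Suppose that a correction has gain at least $0$ on $[-N\ell,0]$ and at least $\gamma\ge0$ on $[-\ell,0]$. Then $\gamma\ell^2\le C(1+\iota^2)$. If $N$ is fixed, $\ell\to\infty$ and $\iota\to0$, then, uniformly in $a$,*
$$\gamma\ell^2\le K\pi^2\frac N{N-1}+o(1).$$

**Proof.** Write $M=M(W)$, $\Delta=\rho(W)-\rho(W-u)\le M$ and $\bar u=\min(|u|,1)$. For $B\ge2$ define
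$$\Phi(u,W)=\frac{BM\Delta}{BM-\Delta}=\Delta+\frac{\Delta^2}{BM-\Delta},$$
with $\Phi=-BM$ if $\Delta=-\infty$. This is increasing in $\Delta$. For $|u|\le u_0$,
$$0\le\Phi-\Delta\le Mu^2/(B-1).\tag{3.1}$$
For $|u|>u_0$, replace $\Delta$ by the larger quantity $\rho(W)-\min\{\rho(W-u),r_0+2c\}$. Lemma 2.2 then gives $E\Phi\le-c+C/(B-1)$. Hence there is $B_0$, depending only on $L$ and $k$, such that for $B\ge B_0$ and every constant $u$,
$$E\Phi\le-c\bar u^2,\qquad|\Phi|\le BM\bar u.\tag{3.2}$$

Maximizing over $x$ shows that $x^2\Delta\le BM(x-y)^2+y^2\Phi$. Apply this with $x=\sqrt{p_\theta(v)}$ and $y=\sqrt{p_{Y_0}(v)}$, where $v$ denotes the additional data. Integration gives
$$G(\theta)\le CB\iota^2\ell^{-2}+E\int p_{Y_0}(v)\,\Phi(u(Y_0,v),W)\,dv .$$

Let $\varphi(t)=\sin(-\pi t/2)$ on $[-1,0]$, $\varphi(t)=\cos\frac{\pi(t+1)}{2(N-1)}$ on $[-N,-1]$, and $\varphi=0$ elsewhere. Then $\int\varphi'^2=\frac{\pi^2N}{8(N-1)}$. Multiply the last inequality by $\Pi(\theta)=\varphi(\theta/\ell)^2$, integrate, and substitute $y=\theta+W$. Since $\int p_y=1$,
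$$\frac{\gamma\ell}2\le\frac{CBN\iota^2}{\ell}+\int A(y)\,dy,\qquad A(y)=\sup_uE[\Pi(y-W)\Phi(u,W)].\tag{3.3}$$

Put $D=\varphi((y-W)/\ell)-\varphi(y/\ell)$. By (3.2) and the Cauchy–Schwarz inequality,
$$A(y)\le\sup_{0\le \bar u\le1}\Big\{-c\,\Pi(y)\bar u^2+B\bar u\,E\big[M(2\sqrt{\Pi(y)}\,|D|+D^2)\big]\Big\}\le C_BE[MD^2].\tag{3.4}$$
Also $\int D^2dy\le W^2\ell^{-1}\int\varphi'^2$. Taking $N=2$ and $B=B_0$ proves the first assertion.

For the second, fix a small $s>0$. We have $|D|\le2|W|/\ell$, and $D=0$ unless $y$ is within $|W|$ of $[-N\ell,0]$. By (3.4), the points with $y/\ell\notin[-N+s,-s]$ contribute at most $C_B(s+\ell^{-1})/\ell$ to $\int A$.

At the remaining points $\Pi(y)\ge c_{s,N}$ and $\Pi'(y)=O(\ell^{-1})$, and
$$\Pi(y-W)=\Pi(y)-W\Pi'(y)+O(W^2\ell^{-2}).$$
By (3.2), only $u=O(\ell^{-1})$ can give a positive value in the supremum defining $A(y)$. For such $u$, (3.1) gives
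$$E\Phi\le-(r_2/2-C/B)u^2+O(\ell^{-3}),\qquad E[W\Phi]=\kappa u+O(\ell^{-2}).$$
The implied constants may depend on $B$, $s$ and $N$. For large $B$, maximizing the resulting quadratic in $u$ yields
$$A(y)\le(4K+C/B)\,\ell^{-2}\varphi'(y/\ell)^2+O(\ell^{-3}).$$
Insert this in (3.3). Let $\ell\to\infty$ and $\iota\to0$, then $s\to0$, and then $B\to\infty$. ∎

We next show that one tight restriction can be hidden among slack ones. Placing a signal at a random index is a standard device in sparse detection [7]. Here we need to control the Fisher information of the mixture, with unequal sample sizes.

**Lemma 3.2.** *Let $I\subset J^\varsigma$ be nonempty, $\ell=\sqrt a\,w(I)$, $\tau_*=\min_I\ell/\omega_j$ and $0<\varepsilon<1$. There are probabilities $(\alpha_j)_{j\in I}$ with the following property. Draw $j$ with probability $\alpha_j$, put $\theta_j=-x$, and put $\theta_l=0$ for the other $l\in I$. Then the Fisher information $\mathcal I(x)$ of $(Y_l)_{l\in I}$ satisfies*
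$$\ell^2\mathcal I(x)\le C_\varepsilon e^{-\varepsilon\tau_*/40},\qquad0\le x\le(1-\varepsilon)\ell .$$

**Proof.** If $\tau_*\le16$, put all the mass on an index with the largest $\omega_j$. Then $\ell^2\mathcal I=\tau_*^2\le256$.

Otherwise, group the indices according to $\tau\le\ell/\omega_j<2\tau$, for $\tau=16,32,\dots$. Since $\sum_IF_j(-\ell)=1/4$, some group has $\sum F_j(-\ell)\ge1/\tau$. Take $\alpha_j$ proportional to $F_j(-\ell)$ on that group and zero elsewhere. Then $\alpha_j\le\tau F_j(-\ell)$ and $\tau>\tau_*/2$.

Let $E_0$ refer to the law under which every $\theta_l$ is $0$. The likelihood ratio of the mixture is $\Lambda=\sum\Lambda_j$, with derivative $\Lambda'=\sum\Lambda_jg_j$, where
$$\Lambda_j=\alpha_j\frac{f_j(Y_j+x)}{f_j(Y_j)},\qquad g_j=\frac{f_j'}{f_j}(Y_j+x).$$
For any function $\phi$ we have $E_0[\Lambda_j\phi(Y_j+x)]=\alpha_jE\phi(Z_j)$.

Put $v=(1-\varepsilon/2)\ell$ and $\mathcal A_j=\{Y_j+x\ge-\varepsilon\ell/2\}$. On $\mathcal A_j$ we have $Y_j\ge-v$, so unimodality gives $\Lambda_j\le\alpha_jf_j(0)/f_j(-v)$. Log-concavity gives $f_j(-v-t)f_j(0)\le f_j(-v)f_j(-t)$ for $t\ge0$. Integrating over $t\ge\varepsilon\ell/2$ and using (2.1), we obtain
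$$\Lambda_j\le\tau F_j(-\varepsilon\ell/2)\le2\tau e^{-\varepsilon\tau/6}\qquad\text{on }\mathcal A_j .$$
The variables $\Lambda_jg_j$ are independent and centred under $E_0$. Therefore
$$E_0|\Lambda'|\le\Big(\sum_jE_0[\Lambda_j^2g_j^2;\mathcal A_j]\Big)^{1/2}+2\sum_jE_0[\Lambda_j|g_j|;\mathcal A_j^c]\le C\frac\tau\ell\big(\tau e^{-\varepsilon\tau/6}\big)^{1/2}.$$

Under the mixture, the score $\Lambda'/\Lambda$ has first absolute moment $E_0|\Lambda'|$. By Jensen's inequality its fourth moment is at most $9(2\tau/\ell)^4$. Hölder's inequality $EX^2\le(E|X|)^{2/3}(EX^4)^{1/3}$ gives $\ell^2\mathcal I(x)\le C\tau^{7/3}e^{-\varepsilon\tau/18}$, which proves the lemma. ∎

**Theorem 3.3.** *Let $I$ be a nonempty subset of $J^+$ or of $J^-$, and fix numbers $\eta_j^0\in(0,1]$. Suppose that $\mathrm{RRI}(\delta)\ge0$ on $\Theta$, and that $\mathrm{RRI}(\delta)\ge\gamma$ whenever $\eta_j=\eta_j^0$ for some $j\in I$. Then*
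$$\gamma\le\frac C{1+a\,w(I)^2}.$$
*If $w(I)^2\min_{j\in I\cup\{0\}}a_j\to\infty$, then $\gamma\le(1+o(1))\,\pi^2H/w(I)^2$.*

**Proof.** We first remove the minima by the usual Hunt–Stein argument. Give the $\mu_j$ independent $N(0,A^2)$ priors, and let $\tilde X$ be an independent vector with the same law. For fixed scales, the total variation distance between the laws of $(X,S)$ and $(\tilde X,S)$ tends to $0$ as $A\to\infty$.

The randomized rules $\delta(\tilde X,S)$, with values in the compact set $[0,\infty]$, have a weak limit along a subsequence. Using the bounded continuous losses $\min(L,n)$ and letting $n\to\infty$, we see that at every $\sigma$ the risk of the limit is at most the supremum over $\mu$ of the risk of $\delta$. Jensen's inequality removes the randomization. So we may assume that $\delta$ depends only on $S$.

Let $I\subset J^\varsigma$, $\ell=\sqrt a\,w(I)$, $\ell'=(1-\varepsilon)\ell$ and $\lambda_j^0=\sqrt a|\log\eta_j^0|$. For $\theta_0=\theta\in[-N\ell',0]$, put $x=\min(-\theta,\ell')$ and choose the other parameters as follows.

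- Draw $j\in I$ as in Lemma 3.2. Put $\theta_j=\lambda_j^0-x$, and $\theta_l=\lambda_l^0$ for the other $l\in I$.
- Give the value $\max_I\lambda_j^0$ to every other $\theta_l$ that the order forces to be at least $\theta_0$.
- Give the value $-N\ell'$ to all remaining $\theta_l$.

These points belong to $\Theta$, because the members of $I$ are immediate neighbours of $0$. The average gain is nonnegative. For $\theta\in[-\ell',0]$ it is at least $r_0\gamma$, since the selected index then has $\eta_j=\eta_j^0$.

Extend the law of $(S_1,\dots,S_m)$ constantly to $\theta>0$ and to $\theta<-N\ell'$. By Lemma 3.2, the hypothesis of Lemma 3.1 holds with length $\ell'$ and $\iota^2\le C_\varepsilon e^{-\varepsilon\tau_*/40}$. Taking $\varepsilon=1/2$ and noting that $\gamma\le1$ gives the first bound.

Under the asymptotic condition, $\ell\to\infty$ and $\tau_*\to\infty$. Apply the second part of Lemma 3.1, let $N\to\infty$ and $\varepsilon\to0$, and use $K/r_0=aH$. ∎

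## 4. Improved estimation of $\sigma_0^k$ under a partial order

A *ranking* is any linear arrangement of $J^+$ together with one of $J^-$. It expresses a preference among the populations and assumes nothing about their scales. Let $w_j$ be the width of the set consisting of $j$ and the indices ranked before it on its side.

Let $s_j$ be the smallest member of $\{1,2,4,\dots\}$ with $s_j\ge\sqrt a\,w_j$. With $\min\emptyset=\infty$, define
$$D^\pm=\min_{j\in J^\pm}\max\Big\{s_j,\ 3s_j\pm\sqrt a\log\frac{S_j}{a_j\delta_0^{1/k}}\Big\},$$
$$\delta^*=\delta_0\Big\{\exp\Big(-\frac{\varepsilon_0k}{\sqrt a\,D^+}\Big)+\exp\Big(\frac{\varepsilon_0k}{\sqrt a\,D^-}\Big)-1\Big\}.$$

**Theorem 4.1.** *Under (A1) and (A2), there are $\varepsilon_0,c,C>0$, depending only on $L$ and $k$, such that the following hold for every $m$, every partial order and all sample sizes.*

1. *For every ranking, $\delta^*$ dominates the BAEE, and throughout $\Theta$*
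$$\mathrm{RRI}(\delta^*)\ge\max_{j\in J}\frac c{1+a(w_j+|\log\eta_j|)^2}.$$
2. *Let $\delta$ be any estimator with $\mathrm{RRI}(\delta)\ge0$ on $\Theta$. There is a ranking for which*
$$\inf_{\eta_j=1}\mathrm{RRI}(\delta)\le\frac C{1+aw_j^2}\qquad\text{for every }j\in J .$$

**Proof.** For part 2, rank each side in decreasing order of these infima and apply Theorem 3.3 to each initial segment.

For part 1, Remark 2.1 allows us to treat one nonempty side $J^\varsigma$. Its correction is $h(Y_0)$, where
$$h=\varepsilon_0/D,\qquad D(y)=\min_j\max\{s_j,T_j(y)\},\qquad T_j(y)=Y_j-y+3s_j .$$
The function $D$ is nonincreasing, 1-Lipschitz and at least $1$. Thus $h'\ge0$, and $h'=\varepsilon_0D^{-2}$ wherever $D$ is not a power of two. We show that these values of $D$ account for a fixed share of $ED^{-2}$.

Fix $y\le\theta_0$ and a power of two $s$, and let $I_s=\{j:s_j=s\}$. The definition of $s_j$ gives $\sum_{I_s}F_j(-s)\le1/4$. Since $\theta_j\ge y$, it follows that $\sum_{I_s}P(T_j<2s)\le1/4$. By (2.2), for $j\in I_s$,
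$$P(T_j\le s)\le\tfrac e4P(T_j<2s),\qquad\text{so}\qquad P(T_j\le s)\le3P(s<T_j<2s).$$
By independence,
$$P\big(s<\min_{I_s}T_j<2s\big)\ge\tfrac34\sum_{I_s}P(s<T_j<2s)\ge\tfrac14P\big(\min_{I_s}T_j\le s\big).$$

Let $\mathcal E$ be the event that $T_j>s$ for every $j$ with $s_j<s$. It is independent of the variables indexed by $I_s$. Up to a null set, $\{D=s\}=\mathcal E\cap\{\min_{I_s}T_j\le s\}$. Moreover, $\mathcal E\cap\{s<\min_{I_s}T_j<2s\}\subset\{s<D<2s\}$. Hence $P(D=s)\le4P(s<D<2s)$. Summing over $s$ gives
$$Eh'(y)\ge\frac{\varepsilon_0}{17}\,ED(y)^{-2}\qquad(y\le\theta_0).$$

For $y\in[\theta_0-1,\theta_0]$ we have $D(y)\le2D(\theta_0)$. Also $h(\theta_0+W)\le\varepsilon_0(1+|W|)/D(\theta_0)$. Apply (2.4) conditionally on the $Y_j$, and keep only $z\in[-1,0]$ in its nonnegative first term. For $\varepsilon_0\le1$ this gives
$$G\ge(c\varepsilon_0-C\varepsilon_0^2)\,ED(\theta_0)^{-2}.$$
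Fix $\varepsilon_0$ so that the coefficient is positive. For each $j$, the event $Z_j\le0$ has probability at least $1/e$, and on it $D(\theta_0)\le\lambda_j+3s_j$. Since $s_j\le2\max(1,\sqrt a\,w_j)$, part 1 follows. ∎

Define the best common guarantee and the overall width by
$$\Gamma=\sup_{\delta:\ \mathrm{RRI}\ge0\text{ on }\Theta}\ \inf\{\mathrm{RRI}(\delta):\eta_j=1\text{ for some }j\in J\},\qquad w=\max\{w(J^+),w(J^-)\}.$$

**Corollary 4.2.** *We have $c\le(1+aw^2)\Gamma\le C$. Suppose that $a_j=b$ for all $j\in J$, and put $n=\max(|J^+|,|J^-|)$. Along any sequence of such problems with $L$ and $k$ fixed, $\Gamma$ is bounded away from zero if and only if $a\log(2n)/b$ is bounded.*

**Proof.** The first assertion follows from Theorem 4.1. It remains to decide when $\sqrt a\,w$ is bounded.

Suppose that $a\log(2n)/b\le A$. For $s\ge1$, (2.1) gives $F_j(-s)\le e^{-sb/(3a)}\le(2n)^{-s/(3A)}$. Hence $\sqrt a\,w$ is bounded.

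Conversely, suppose that $\sqrt a\,w\le s$, and put $x=\sqrt b\,w\le s\sqrt b$. The density (2.3) is bounded, so $F_j(0)\ge1/e>1/4$ forces $x\ge c$. That density is at least $c\,e^{-C_sz^2}$ for $|z|\le x+1$. Integrating it over a unit interval beyond $x$ in the relevant tail gives $\log(4n)\le C_sx^2\le C_ss^2b/a$. ∎

Thus a fixed relative improvement can be guaranteed exactly when each comparison sample is larger than the target sample by a factor of order at least $\log(2n)$.

## 5. The exact constant

**Theorem 5.1.** *Fix $L$ and $k$. Along any sequence of partial orders and sample sizes satisfying (A2) and $w^2\min_{j\in J\cup\{0\}}a_j\to\infty$,*
$$\Gamma\sim\frac{\pi^2H}{w^2}.$$

**Proof.** The upper bound is Theorem 3.3. For the lower bound, fix $\varepsilon\in(0,1)$ and put $\ell=\sqrt a\,w$. On each nonempty side, apply Lemma 2.3 with length $(1+2\varepsilon)\ell$ and
$$U=\min_{j\in J^\varsigma}Y_j+(1+\varepsilon)\ell .$$

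Let $A=\sum_{J^\varsigma}F_j(-\lambda_j-\ell)\le1/4$. Since $\min_j\ell/\omega_j\to\infty$, (2.1) and (2.2) give, uniformly on $\Theta$,
$$P(U<\theta_0)\le eA\max_jF_j(-\varepsilon\ell)=o(1)A,\qquad P(U-\theta_0\le\varepsilon\ell)\ge1-e^{-A}\ge A/2 .$$
Hence $P(U<\theta_0)=o(1)\,P(0\le U-\theta_0\le\varepsilon\ell)$. The negative contribution in Lemma 2.3 is therefore a vanishing fraction of the positive contribution at every parameter point.

For each $j$, the probability that $0\le U-\theta_0\le\lambda_j+(1+3\varepsilon/2)\ell$ tends to one uniformly. So, eventually,
$$G\ge\frac{c_\varepsilon}{(\ell+\lambda_j)^2}\quad\text{always},\qquad G\ge\frac{(1-\varepsilon-o(1))K\pi^2}{(1+2\varepsilon)^2\ell^2}\quad\text{if }\lambda_j\le\varepsilon\ell/2.\tag{5.1}$$
Combine the two sides by Remark 2.1, divide by $r_0$, and let $\varepsilon\to0$. ∎

**Corollary 5.2.** *Let $p_0$ and $p_1=\dots=p_m=p$ be fixed, and let $m\to\infty$.*

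1. *If the only restrictions are $\sigma_0\le\sigma_j$ for $1\le j\le m$, then $\Gamma\sim\pi^2H(p-1)^2/\log^2m$.*
2. *If the only restrictions are $\sigma_0\ge\sigma_j$ for $1\le j\le m$, then $\Gamma\sim\pi^2H/(\log\log m)^2$.*
3. *In either case, let $g:(0,1]\to[0,1]$ be a function, not identically zero, with $g(\eta)=O(|\log\eta|^{-2})$ as $\eta\to0$. Let $c_m$ be the supremum of the $c'\ge 0$ for which some estimator has $\mathrm{RRI}\ge c'\max_jg(\eta_j)$ on $\Theta$. Then $c_m\sim\Gamma/\sup g$.*

**Proof.** Put $b=p-1$. We have $P(V_1\le v)\sim v^b/b!$ as $v\to0$, and $-\log P(V_1\ge v)\sim v$ as $v\to\infty$. These give $w\sim b^{-1}\log m$ and $w\sim\log\log m$, respectively.

For the upper bound in part 3, apply Theorem 3.3 with all $\eta_j^0$ equal to a point where $g$ is nearly maximal. For the lower bound use (5.1). Its second inequality covers $\lambda_j\le\varepsilon\ell/2$. For $\lambda_j>\varepsilon\ell/2$, its first inequality gives $G\ge c_\varepsilon\lambda_j^{-2}$, while the required gain is only $O(\ell^{-2}\lambda_j^{-2})$. ∎

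**Remark 5.1.** The Stein-type estimator $\delta_{11}$ of [14] differs from the BAEE only when $S_j/S_0$ is below a constant, so its RRI is $O(\eta_j^{\,p-1})$. Part 3 therefore gives the asymptotically exact fraction of the best two-sample improvement by $\delta_{11}$ that can be retained.

Pooling $S_1,\dots,S_m$ in that estimator guarantees nothing, because its gain tends to zero when a single $\sigma_j$ tends to infinity. A fixed weighted average of the $m$ two-sample estimators guarantees only $O(1/m)$. To see this, send every comparison scale to infinity except the one with the smallest weight, and bound the gain by the tangent line of $L$.

**Remark 5.2.** Apart from the removal of the minima, the proofs of Theorems 4.1 and 5.1 use only the conclusions of Lemmas 2.1 and 2.2 and Remark 2.1. These also hold for ordered normal means with known variances under squared error, with $K=r_0=1$. In Lee's problem [12], with one control and $m$ treatments whose sample means have equal variances, $\ell\sim\sqrt{2\log m}$. The best guarantee is then asymptotic to $\pi^2/(2\log m)$.

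## 6. Improved estimation when many restrictions are tight

In this section $p_0$ and $p_1=\dots=p_m=b+1$ are fixed, and constants may depend on them. Define $\Gamma_m(\beta)$ in the same way as $\Gamma$, with the infimum taken over the points at which $\sigma_j=\sigma_0$ for at least $m^\beta$ indices $j\ge1$.

**Theorem 6.1.** *Suppose that the only restrictions are $\sigma_0\le\sigma_j$ for $1\le j\le m$. As $m\to\infty$,*
$$\Gamma_m(\beta)\sim\frac{\pi^2Hb^2}{(1-2\beta)^2\log^2m}\quad(0\le\beta<\tfrac12),\qquad\liminf\Gamma_m(\beta)>0\quad(\tfrac12<\beta\le1).$$
*If the restrictions are reversed, then $\liminf\Gamma_m(\beta)>0$ for every $\beta\in(0,1]$.*

The proof bounds the smallest comparison scale by means of a polynomial statistic. Carpentier, Delattre, Roquain and Verzelen [5] used a related idea, with Chebyshev polynomials, to estimate the smallest of many normal means.

**Proof.** The case $\beta=0$ is Corollary 5.2, so assume $\beta>0$.

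*Step 1: the upper bound for $\beta<1/2$.* Put $\ell=(1-\varepsilon)(1-2\beta)\sqrt a\,b^{-1}\log m$. Given $\theta_0\le0$, put $x=\min(-\theta_0,\ell)$. Independently, let each $\theta_j$ equal $-x$ with probability $\alpha=2m^{\beta-1}$ and $0$ otherwise.

By (2.3), $f_1(z)/f_1(z-x)\le e^{bx/\sqrt a}$. The Fisher information of $(Y_1,\dots,Y_m)$ about $x$ is thus at most
$$\frac{m\alpha^2}{1-\alpha}\int\frac{f_1'(z)^2}{f_1(z-x)}\,dz\le Cm^{2\beta-1}e^{bx/\sqrt a}\le Cm^{-\varepsilon(1-2\beta)}.$$
For $\theta_0\in[-\ell,0]$ there are at least $m^\beta$ ties with probability tending to one, and the gain is nonnegative in every case. Remove the minima as in Theorem 3.3 and apply Lemma 3.1 with $\iota\to0$. Letting $N\to\infty$ and $\varepsilon\to0$ gives the upper bound.

*Step 2: a sufficient condition.* Put $\eta_*=\max_j\eta_j$. Suppose that a function $U$ of $S_1,\dots,S_m$ satisfies, uniformly on $\Theta$,
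$$P(U<\theta_0)\le Cm^{-\varepsilon}\eta_*^{1/2},\qquad P\{U-\theta_0\le\sqrt a\,(3\log m+|\log\eta_*|)\}\to1.\tag{6.1}$$
Let $\ell_\varepsilon\le\ell=O(\log m)$. The correction of Lemma 2.3 then has
$$G\ge c_\varepsilon(\log m+|\log\eta_*|)^{-2}-C_\varepsilon m^{-\varepsilon}\eta_*^{1/2},$$
which is positive throughout $\Theta$ for large $m$. Suppose also that $P(U-\theta_0\le\ell)\to1$ uniformly over the points with at least $m^\beta$ ties. Then
$$\Gamma_m(\beta)\ge(1-\varepsilon-o(1))\,\pi^2aH/\ell^2.\tag{6.2}$$

*Step 3: construction of $U$.* Fix $0<\varepsilon<\beta/3$, and let $r=\lceil\log_2m\rceil$, which exceeds $b$ for large $m$. Put
$$\chi(x)=e^{-x}\sum_{i=0}^{r-b}\binom{r-b}i\frac{\Gamma(b)}{\Gamma(b+i)}(-x)^i .$$
The sum is the Laguerre polynomial of degree $r-b$ and order $b-1\ge0$, divided by its value at zero. The classical bound for these polynomials [1, 22.14.13] states that $|\chi(x)|\le e^{-x/2}$ for $x\ge0$. Termwise integration gives
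$$E\chi(tV_1)=(1+t)^{-b}\Big(1-\frac t{1+t}\Big)^{r-b}=(1+t)^{-r}.\tag{6.3}$$

Let $\xi=m^{2\varepsilon-\beta}$, which is at most $1/2$ for large $m$. For $v\in\{2^i:i\in\mathbb Z\}$ put
$$A_1(v)=\sum_{j=1}^m\chi(S_j/v),\qquad A_2(v)=\sum_{j=1}^m\chi(S_j/v)^2 .$$
Call $v$ *selected* if $\xi A_1(v)-\xi^2A_2(v)\ge4\log m$. Define
$$\hat\sigma=\min\Big\{m^{(1+\varepsilon)/b}\min_{j\ge1}S_j,\ \inf\{v:v\text{ is selected}\}\Big\},\qquad U=\sqrt a\log\hat\sigma .$$

We verify (6.1). Its second part follows from the first term in $\hat\sigma$. Since $P(V_1\le t)\le t^b$, that term is below $\sigma_0$ with probability at most $m^{-\varepsilon}\eta_*^b$.

Now let $v<\sigma_0$. By (6.3), $EA_1(v)\le m2^{-r}\le1$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ (see [6]) gives
$$E\exp\{\xi A_1(v)-\xi^2A_2(v)\}\le e^{\xi}\le2 .$$
So $v$ is selected with probability at most $2m^{-4}$. Selection also requires $A_1(v)\ge1$, which has probability at most $\sum_jEe^{-S_j/(2v)}\le2m\eta_*v/\sigma_0$. Take the geometric mean of these two bounds and sum over dyadic $v<\sigma_0$. The result is at most $Cm^{-3/2}\eta_*^{1/2}$, so (6.1) holds.

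*Step 4: accuracy when there are at least $m^\beta$ ties.* First suppose that $\sum_j\eta_j^b\le m^{2\beta-4\varepsilon}$. Take the dyadic $v$ with $\varepsilon/4<\sigma_0/v\le\varepsilon/2$. For large $m$, (6.3) and the bound on $\chi$ give
$$\xi EA_1(v)\ge\xi m^\beta(1+\varepsilon/2)^{-r}\ge m^\varepsilon,$$
$$\operatorname{Var}\{\xi A_1(v)\}\le\xi^2EA_2(v)\le\xi^2\sum_j(1+\sigma_j/v)^{-b}\le(4/\varepsilon)^b .$$
Thus $v$ is selected with probability tending to one, and then $\hat\sigma\le4\sigma_0/\varepsilon$.

Next suppose that $\sum_j\eta_j^b>m^{2\beta-4\varepsilon}$, and put $z=m^{(5\varepsilon-2\beta)/b}\le1$. Then
$$P\big(\min_{j\ge1}S_j>\sigma_0z\big)\le\exp\Big(-cz^b\sum_j\eta_j^b\Big)\le e^{-cm^\varepsilon}.$$
So $\hat\sigma\le\sigma_0m^{(1-2\beta+6\varepsilon)/b}$ with probability tending to one.

For $\beta<1/2$, it follows that (6.2) applies with $\ell=(1-2\beta+6\varepsilon)\sqrt a\,b^{-1}\log m$. Letting $\varepsilon\to0$ gives the matching lower bound.

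For $\beta>1/2$, choose $\varepsilon$ so that also $2\beta-4\varepsilon\ge1$. Only the first case can then occur, and (6.2) applies with a constant $\ell$.

*Step 5: reversed restrictions.* Take $\hat\sigma=\max_{j\ge1}S_j/(8\log m)$ and $U=-\sqrt a\log\hat\sigma$. Since $P(V_1>t)\le2^be^{-t/2}$,
$$P(\hat\sigma>\sigma_0)\le2^bm\,e^{-4(\log m)/\eta_*}\le Cm^{-1}\eta_*^{1/2}.$$
The second part of (6.1) follows by considering a population with $\eta_j=\eta_*$.

Since $P(V_1>t)\ge e^{-t}$, the largest of $m^\beta$ independent copies of $V_1$ exceeds $(\beta/2)\log m$ with probability tending to one. With that many ties we then have $\hat\sigma\ge\beta\sigma_0/16$, so (6.2) applies with a constant $\ell$. ∎

## 7. Concluding remarks

Under (A1) and (A2), restrictions on opposite sides of the target can be used together at no cost. Restrictions on the same side compete, and the width measures the cost. Theorem 4.1 describes all attainable guarantees up to constants free of the partial order and the sample sizes. Theorem 5.1 gives the exact constant for a common guarantee when the width is large relative to the sampling errors.

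For fixed sample sizes, the smallest and the largest scale behave differently. With one tight restriction, their guarantees are of orders $(\log m)^{-2}$ and $(\log\log m)^{-2}$. With $m^\beta$ tight restrictions, the guarantee for the smallest scale changes at $\beta=1/2$, whereas any $\beta>0$ gives a fixed improvement for the largest.

We have not determined the behaviour at $\beta=1/2$, and the constants in Theorem 4.1 are not optimized. The estimators are optimal in the stated senses, but we do not claim that they are admissible.

## References

1. M. Abramowitz and I. A. Stegun (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.
2. P. Bhagwat, W. E. Strawderman and E. I. George (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
3. P. J. Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.
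4. J. F. Brewster and J. V. Zidek (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.
5. A. Carpentier, S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.
6. N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.
7. D. Donoho and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.
8. E. I. George (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.
9. R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
10. G. Iliopoulos and S. Kourouklis (1999). Improving on the best affine equivariant estimator of the ratio of generalized variances. *J. Multivariate Anal.* 68, 176–192.
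11. T. Kubokawa (1994). Double shrinkage estimation of ratio of scale parameters. *Ann. Inst. Statist. Math.* 46, 95–116.
12. C.-I. C. Lee (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* 16, 751–758.
13. B. Ya. Levit (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25, 552–568.
14. S. Mondal (2026). Improved estimation of positive powers of scale parameters of exponential distributions under a prior information. arXiv:2605.03754.
15. C. Stein (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.
16. G. Vijayasree, N. Misra and H. Singh (1995). Componentwise estimation of ordered parameters of $k\,(\ge2)$ exponential populations. *Ann. Inst. Statist. Math.* 47, 287–307.
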